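# Superpolynomial Covering Numbers Below the Standard Quantum Limit, and Polynomial Ones for Lattice Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameterized quantum circuits (PQCs) with $p=\log n$ parameters can induce concept classes whose $L^2$-covering number is superpolynomial in $n$. Santolla's example of this is a probe with Heisenberg-limited sensitivity to its parameters. We determine how much of that sensitivity is needed.

For $0\le a<1$ and infinitely many $p$, we construct circuits whose quantum Fisher information matrix is at most $p^{-a}I$ everywhere and whose covering number is at least $p^{((1-a)/2-\eta)p}$. Here $\eta>0$ is arbitrary, and the frequency width and the scale $\varepsilon$ are constants depending on $a$ and $\eta$. The coefficient $(1-a)/2$ is optimal.

Geometric locality, in contrast, does make the class small. Evolve a product state for time $\tau$ under a bounded finite-range lattice Hamiltonian in which each parameter multiplies one term. For every bounded observable and every input distribution, the covering number is at most $((2+\tau)/\varepsilon)^{O(p)}$. The polynomial covers conjectured by Barthe et al. therefore exist for such dynamics at every fixed time and accuracy.

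## 1 Introduction

### 1.1 Background

The covering number of a concept class counts the functions that a brute-force learner must compare. Barthe et al. [BRGD25] introduced two classes with $p=O(\log n)$ unknown parameters, one induced by circuits and one by Hamiltonian dynamics for a fixed time. They conjectured that covers of polynomial size exist, where a cover may depend on the accuracy and on the input distribution.

Santolla [San26] refuted the conjecture for circuits. The signed-probe family
$$f_\alpha(s,b)=\cos(\pi s\cdot\alpha+\pi b/2),\qquad s\in\{\pm1\}^p,\ b\in\{0,1\},$$
has covering number at least $(c\sqrt p)^p$ at small fixed scales.

This family is very sensitive to its parameters. Its quantum Fisher information matrix is $\pi^2ss^T$, with top eigenvalue $\pi^2p$. Rotating $p$ unentangled qubits gives at most $\pi^2I$, the standard quantum limit. Since Fisher information is widely used to measure the capacity of quantum models [ASZ+21, HBK21, XZPZ26], one might expect this factor $p$ to explain the large covering number. We ask whether it does, and whether the lower bound extends to physically local dynamics.

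### 1.2 Established Bounds and New Results

For constant frequency width, a parameter grid gives a cover of size $(Cp/\varepsilon)^p$ [CHC+22, BRGD25]. Senge [Sen26] reports circuits with $p$ trainable gates that shatter $\Theta(p\log p)$ inputs at constant margin. We know of no earlier lower bound of this order under a bound on the Fisher information, and of no earlier polynomial cover for lattice dynamics with arbitrary observables.

Write $Q_\alpha(x)$ for the quantum Fisher information matrix and $H_2$ for the binary entropy.

**Theorem 1** (Lower Bound under Small Fisher Information). *Fix $0\le a<1$ and $0<\eta<1/2$. There is a constant $L$ such that, for infinitely many $p$, some PQC with $\mathrm{poly}(p)$ gates and a single-qubit observable has the following properties.*

1. *Each of its $p$ parameters enters through $L$ rotations $e^{-i\pi\alpha_jZ}$, and $Q_\alpha(x)\preceq p^{-a}I$ for all $\alpha$ and $x$.*
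2. *Its input set has $M\ge(\frac{1-a}2-\eta)\,p\log_2p$ elements and is shattered with margin $1-\eta$.*
3. *For the uniform distribution $\mu$ and $0<\varepsilon\le1/4$, its concept class $\mathcal F$ satisfies*
$$\mathcal N(\mathcal F,L^2(\mu),\varepsilon)\ge2^{(1-H_2(4\varepsilon^2))M}.$$

*The coefficient $(1-a)/2$ is optimal. Any family with $Q_\alpha(x)\preceq p^{-a}I$ everywhere has covering number at most $p^{((1-a)/2+o(1))p}$ at each fixed scale, and shatters at most $(\frac{1-a}2+o(1))\,p\log_2p$ inputs at each fixed margin.*

Taking $a=0$ recovers the signed-probe exponent $\frac12p\log p$, up to an arbitrarily small relative loss, with $p$ times less Fisher information. For $a>0$ and fixed $\lambda$, the capacity measure $\log\det(I+\lambda Q)$ is at most $\lambda p^{1-a}$, although the metric entropy has order $p\log p$.

The idea is that signed probes have small Fisher information *on average* over $s$. A locally decodable code makes every input behave like this average. Briët, Dvir and Gopi [BDG19] earlier related such codes to smooth functions on the Boolean cube.

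Our second result limits how far the lower bound can be extended. Lattice families are specified in Definition 6.

**Theorem 2** (Covering Numbers of Lattice Dynamics). *For all $d$ and $R$ there is a constant $C$ such that every $(d,R)$-lattice family $\mathcal F$ with $p$ parameters and evolution time $\tau$ satisfies*
$$\mathcal N(\mathcal F,L^2(\mu),\varepsilon)\le\Big(\frac{2+\tau}{\varepsilon}\Big)^{Cp}$$
*for every distribution $\mu$ and every $0<\varepsilon\le1$. For large $\tau$, some $(1,1)$-lattice family and some $\mu$ give covering number $\tau^{\Omega(p)}$ at scale $1/4$.*

For $p=O(\log n)$ and fixed $\tau,\varepsilon$, the bound is polynomial in $n$. Reaching $n^{\Omega(\log\log n)}$ at a fixed scale requires time $(\log n)^{\Omega(1)}$.

The proof recovers the evolved state exactly from a product "program" state of entropy $O(p)$. Related work treats the programming of shallow unitaries [HY25], short-time cluster expansions of overlaps [WA23], and operator expansions with exponential-in-volume tails [MYLZ25].

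Section 2 fixes the definitions. Section 3 constructs the circuits, and Section 4 develops the upper bound. Section 5 completes both proofs.

## 2 Preliminaries

### 2.1 Concept Classes and Covering Numbers

Let $\mathcal X$ be a finite input set. Given unit vectors $\psi_\alpha(x)$ and observables $O(x)$ of norm at most 1, put
$$f_\alpha(x)=\langle\psi_\alpha(x)|O(x)|\psi_\alpha(x)\rangle,\qquad\mathcal F=\{f_\alpha:\alpha\in[0,1]^p\}.$$
In a PQC, $\psi_\alpha(x)$ is prepared by trainable rotations and by fixed gates that may depend on $x$.

**Definition 3** (Covering and Shattering). *The number $\mathcal N(\mathcal F,L^2(\mu),\varepsilon)$ is the least number of closed $\varepsilon$-balls of $L^2(\mu)$ that cover $\mathcal F$. A set $S\subseteq\mathcal X$ is shattered with margin $\beta$ if for each $y\in\{\pm1\}^S$ some $\alpha$ satisfies $y_xf_\alpha(x)\ge\beta$ on $S$.*

### 2.2 Quantum Fisher Information

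**Definition 4** (Fisher Information Matrix). *For $\psi=\psi_\alpha(x)$, the real symmetric matrix $Q_\alpha(x)$ is defined by*
$$u^TQ_\alpha(x)u=4\big(\|\partial_u\psi\|^2-|\langle\psi|\partial_u\psi\rangle|^2\big).$$

**Lemma 5** (Grid Bound). *If $Q_\alpha(x)\preceq\kappa I$ everywhere, then $\mathcal F$ splits into at most $(1+\sqrt{\kappa p}/\varepsilon)^p$ sets of diameter at most $\varepsilon$ in the supremum norm.*

*Proof.* The component of $\partial_u\psi$ along $\psi$ is an imaginary multiple of $\psi$, so it does not contribute to $\partial_uf$. The orthogonal component has norm at most $\sqrt\kappa\|u\|_2/2$. Hence $|\partial_uf|\le\sqrt\kappa\|u\|_2$. Now divide each axis into $\lceil\sqrt{\kappa p}/\varepsilon\rceil$ equal intervals. □

### 2.3 Lattice Dynamics

**Definition 6** (Lattice Family). *Place qubits on a finite subset of $\mathbb Z^d$. A $(d,R)$-lattice family has*
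$$\psi_\alpha(x)=e^{-i\tau H(x,\alpha)}\psi^0(x),\qquad H(x,\alpha)=\sum_eh_e(x)+\sum_{j=1}^p\alpha_jP_j(x),$$
*where $\psi^0(x)$ is a product state. Each term $h_e(x)$ or $P_j(x)$ is Hermitian, has norm at most 1, and is supported on a nonempty set of $\ell^\infty$-diameter at most $R$. Each site belongs to at most $R$ supports. The supports may depend on $x$, and $O(x)$ need not be local.*

## 3 A Construction with Small Fisher Information

### 3.1 Storing Bits in One Block

We first store almost $\frac12\log_2k$ bits per parameter in a block of $k$ parameters. The argument adapts the coin-weighing calculation of Erdős and Rényi [ER63] and ends with Lautemann's covering by translates [Lau83].

**Lemma 7** (Block Storage). *For every $0<\zeta<1/2$ there is $\beta>0$ with the following property. Let $k$ be large and $m=\lfloor(\frac12-\zeta)k\log_2k\rfloor$. There are vectors $s_1,\dots,s_m\in\{\pm1\}^k$, phases $\phi_1,\dots,\phi_m$ and vectors $z^0,\dots,z^m\in\{\pm1\}^m$ such that*

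1. *$\sum_is_is_i^T\preceq CmI$ for an absolute constant $C$;*
2. *for every $y\in\{\pm1\}^m$ there are $l$ and $\theta\in[0,1]^k$ with*
$$y_iz_i^l\cos(2\pi s_i\cdot\theta+\phi_i)\ge\beta\qquad\text{for all }i.$$

*Proof.* Choose $w\in(1/3,1/2)$ with $(\frac12-\zeta)\log_2(1/w)<\frac12$, and put $\beta=\cos(\pi w)$. The arc $A=\{t\in\mathbb R/\mathbb Z:\cos2\pi t\ge\beta\}$ has length $w$. The numbers $c_n=|\widehat{1_A}(n)|^2/w^2$ satisfy $c_0=1$ and $\sum_nc_n=1/w$.

Choose all $s_i$ and $\phi_i$ independently and uniformly. Fix $y$, and let $Y$ be the volume of the set of $\theta\in[0,1]^k$ with $y_i\cos(2\pi s_i\cdot\theta+\phi_i)\ge\beta$ for all $i$. Then $\mathbf EY=w^m$. Given $s_i$, two points $\theta,\theta'$ both satisfy the $i$-th condition with probability
$$w^2\sum_nc_ne^{2\pi\mathrm i\,n\,s_i\cdot(\theta-\theta')}.$$
Multiplying over $i$ and integrating gives
$$\frac{\mathbf EY^2}{(\mathbf EY)^2}=\sum_{n\in\mathbb Z^m}\Big(\prod_ic_{n_i}\Big)\Pr\Big[\sum_in_i\sigma_i=0\Big]^k,$$
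where the $\sigma_i$ are independent uniform signs.

The term $n=0$ equals 1. Suppose that $n$ has $t\ge1$ nonzero entries. By the Erdős–Littlewood–Offord inequality [Erd45], the probability is at most
$$2^{-t}\binom t{\lfloor t/2\rfloor}\le\min\{1/2,\ t^{-1/2}\}.$$
These $n$ have total weight $\binom mt(1/w-1)^t\le(2m)^t$, and all $n$ together have weight $w^{-m}$. Splitting at $t_*=k/\log^2k$, we obtain
$$\Pr[Y=0]\le\frac{\mathbf EY^2}{(\mathbf EY)^2}-1\le(2m+1)^{t_*}2^{-k}+w^{-m}t_*^{-k/2}=o(1).$$

Thus, with probability $1-o(1)$, at least half of all patterns $y$ are realized by some $\theta$. Property 1 also holds with probability $1-o(1)$, because a random $m\times k$ sign matrix has norm $O(\sqrt m)$ [Ver18, Theorem 4.4.5]. Fix a choice with both properties.

Finally, choose $z^0,\dots,z^m$ uniformly. For a given $y$, all $m+1$ coordinatewise products $yz^l$ fail to be realized with probability at most $2^{-m-1}$. A union bound over $y$ gives property 2. □

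A **block** consists of $k$ main parameters and $r=\lceil\log_2(m+1)\rceil$ auxiliary parameters. It stores $y$ in its $m$ **slots** by placing $\theta$ in the main parameters and the binary digits of $l$, encoded as $0$ or $1/2$, in the auxiliary ones.

Let $L$ be even. Give each parameter $\alpha_j$ its own $L$ qubits, and apply $e^{-i\pi\alpha_jZ}$ to each. A block is prepared in one of two ways.

- **Idle.** For each parameter, half of its qubits are in $|0\rangle$ and half are in $|1\rangle$.
- **Reading slot $i$.** The main qubits form $L$ copies of $(|s_i\rangle+e^{\mathrm i\phi_i}|{-s_i}\rangle)/\sqrt2$, where $|s\rangle$ has $Z$-eigenvalues $s$. The auxiliary qubits are in $|+\rangle$.

After the rotations, measure all qubits in the $X$ basis. When slot $i$ is read, the auxiliary qubits reveal $l$ exactly. The product of the outcomes in each main copy is a sign with mean $\cos(2\pi s_i\cdot\theta+\phi_i)$. By Hoeffding's inequality, $z_i^l$ times the majority of these $L$ signs equals $y_i$ except with probability at most $e^{-\beta^2L/2}$.

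### 3.2 Locally Decodable Codes

We use the binary multiplicity codes of Kopparty, Saraf and Yekhanin. Their decoder chooses its queries along random lines before reading any symbol.

**Theorem 8** ([KSY14]). *For every $\zeta>0$ there is $\delta>0$ such that, for infinitely many $N$, there is a binary code of length $N$ and rate at least $1-\zeta$ with the following decoder. Given a message index $x$, it makes $O(N^\zeta)$ random nonadaptive queries and runs in polynomial time. On any word within distance $\delta N$ of a codeword, it returns the $x$-th message bit with probability at least $2/3$.*

### 3.3 The Construction

Fix $a$ and $\eta$, and choose $\zeta>0$ so small that $a+3\zeta<1$ and
$$(1-\zeta)(\tfrac12-\zeta)(1-a-3\zeta)>\tfrac{1-a}2-\eta.\tag{1}$$
Take a long code from Theorem 8, with symbols $\pm1$. Repeat its decoder a constant number of times to reduce the failure probability to $\eta/10$. It then makes at most $\ell=O(N^\zeta)$ queries. Choose an even $L$ with $e^{-\beta^2L/2}\le\delta\eta/20$.

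Put $k=\lfloor N^{1-a-3\zeta}\rfloor$ and use $B=\lceil N/m\rceil$ blocks. Then $p=B(k+r)$, and
$$B=N^{a+3\zeta-o(1)},\qquad N=(1+o(1))(\tfrac12-\zeta)(1-a-3\zeta)\,p\log_2p.\tag{2}$$

**Placing the codeword.** Assign the $N$ code positions to distinct slots at random. Two given positions share a block with probability at most $1/B$. Say that the decoder *collides* if two of its distinct queries share a block. Averaged over assignments and message indices, this has probability at most $\ell^2/B=o(1)$.

Fix an assignment that achieves this bound. By Markov's inequality, all but $o(N)$ message indices have collision probability at most $\eta/10$. These indices form the input set $\mathcal X$. By (1) and (2), its size $M$ is as claimed in Theorem 1.

**Spreading the queries.** Following Katz and Trevisan [KT00], call a position *heavy* for $x$ if it is queried with probability greater than $\lambda=2\ell/(\delta N)$. There are at most $\delta N/2$ heavy positions. We never read them, and give the decoder the value $+1$ in their place.

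**The circuit.** On input $x$, perform the following steps.

1. Prepare the decoder's random string $\omega$ in superposition in a separate register.
2. Controlled on $\omega$, prepare the blocks to read the queried positions that are not heavy. Leave all other blocks idle. If the decoder collides, leave every block idle.
3. Apply the trainable rotations.
4. Apply Hadamard gates to the block qubits, and reversibly compute the decoder's answer into an output qubit. On a collision, answer $+1$.

The observable is $Z$ on the output qubit. The circuit has $\mathrm{poly}(p)$ gates, because the decoder runs in polynomial time and the remaining data are tables of polynomial size.

**Lemma 9** (Fisher Information of the Circuit). *For large $N$, we have $Q_\alpha(x)\preceq p^{-a}I$ for all $\alpha$ and $x$.*

*Proof.* Step 4 is a fixed unitary and does not affect $Q$. Let $G_j$ be the sum of $Z$ over the qubits of $\alpha_j$. Step 3 is $\exp(-i\pi\sum_j\alpha_jG_j)$, so
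$$Q=4\pi^2\operatorname{Cov}(G)\preceq4\pi^2\,\mathbf E[GG^T].$$
Here $G$ is the random vector obtained by measuring the state after step 2 in the computational basis. Its law does not depend on $\alpha$.

Condition on $\omega$. The vector $G$ vanishes on idle blocks. On a block reading slot $i$, its main part is $s_i$ times a sum of $L$ uniform signs, and each auxiliary coordinate is also such a sum. All these signs are independent. Hence $\mathbf E[GG^T\mid\omega]$ is block diagonal, with entry $L(s_is_i^T\oplus I_r)$ on this block.

Each slot is read with probability at most $\lambda$. After averaging over $\omega$, every diagonal block is therefore at most
$$L\lambda\Big(\sum_is_is_i^T\oplus mI_r\Big)\preceq O(\lambda m)\,I=O(\ell/B)\,I.$$
By (2), $\ell/B\le N^{-a-2\zeta+o(1)}$, and $p\le N$ for large $N$. □

**Lemma 10** (Shattering). *The set $\mathcal X$ is shattered with margin $1-\eta$.*

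*Proof.* Extend $y\in\{\pm1\}^{\mathcal X}$ to a message, encode it, and store the codeword in the blocks. Fill unused slots arbitrarily. This defines $\alpha$.

Fix $x\in\mathcal X$. For the analysis, form a random word independently of $\omega$. It equals $+1$ at the heavy positions. At each other position it is an independent outcome of the reading procedure. Unless there is a collision, the circuit reads distinct blocks, so its answer has the same law as the decoder's answer on this word.

The expected number of reading errors in the word is at most $\delta\eta N/20$. With probability at least $1-\eta/10$ there are at most $\delta N/2$ of them, and the word is then within distance $\delta N$ of the codeword. Collisions and decoder failure each add at most $\eta/10$. Thus $y_xf_\alpha(x)\ge1-6\eta/10$. □

## 4 A Cover Upper Bound for Lattice Dynamics

A cover in the supremum norm cannot prove Theorem 2. Take $H=\sum_j(\alpha_j-x_j)X_j$ and $\tau=1$, start in $|0\cdots0\rangle$, and measure the projection onto that state. This gives $f_\alpha(x)=\prod_j\cos^2(\alpha_j-x_j)\le e^{-\|\alpha-x\|_2^2}$, with $f_x(x)=1$. If $x$ ranges over a maximal 1-separated subset of $[0,1]^p$, we obtain $(c\sqrt p)^p$ functions at constant mutual distance in that norm. We therefore work with the overlaps of the states.

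### 4.1 Polymer Families

Let $\mathcal W$ be the commutative Banach algebra of power series $g=\sum_{m,n\in\mathbb N^p}g_{mn}z^mw^n$ with $\|g\|=\sum|g_{mn}|<\infty$. Write $g^*$ for the series with coefficients $\overline{g_{nm}}$.

Consider a graph on a finite set $\Omega$ whose closed neighbourhoods have at most $\Delta$ vertices. Place each index $j\le p$ at some vertex. Two vertex sets are *separated* if they are disjoint and no edge joins them.

**Definition 11** (Polymer Family). *A polymer family consists of elements $g_S=g_S^*\in\mathcal W$, for $S\subseteq\Omega$, such that*

- *$g_\emptyset=1$, and $g_{S\cup T}=g_Sg_T$ whenever $S$ and $T$ are separated;*
- *$g_S$ involves only variables $z_j,w_j$ whose index is placed in $S$.*

*It is $\xi$-small if $\|g_S\|\le\xi^{|S|}$ for all $S$. We write $g[V]=\sum_{S\subseteq V}g_S$.*

Let $\gamma^+$ denote the closed neighbourhood of $\gamma$. Separating off the component of a vertex $v\in V$ gives
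$$g[V]=g[V-v]+\sum_{\substack{v\in\gamma\subseteq V\\ \gamma\text{ connected}}}g_\gamma\,g[V\setminus\gamma^+].\tag{3}$$
At most $(e\Delta)^{s-1}$ connected sets of size $s$ contain $v$ [BCKL13]. Put $\xi_0=1/(20\Delta)$ and $\nu=1+1/\Delta$. Since $\nu^{|\gamma^+|}\le e^{|\gamma|}$,
$$\sum_{\gamma\ni v\text{ connected}}\xi_0^{|\gamma|}\nu^{|\gamma^+|}\le\frac{e\xi_0}{1-e^2\Delta\xi_0}\le\frac1{2\Delta}\le1-\frac1\nu.\tag{4}$$
We use (3) and (4) twice in Dobrushin's induction [Dob96], first for norms and then for the operator order.

**Lemma 12** (Inversion). *If $(g_S)$ is a $1/(1000\Delta^2)$-small polymer family, then $g[\Omega]^{-1}=h[\Omega]$ for a $\xi_0$-small polymer family $(h_S)$.*

*Proof.* First consider any family that satisfies the first item of Definition 11 and has $\|g_S\|\le\xi_0^{|S|}$. We claim that $g[V]$ is invertible and $\|g[V-v]\,g[V]^{-1}\|\le\nu$.

By induction on $|V|$, removing vertices one at a time gives $\|g[V\setminus\gamma^+]\,g[V-v]^{-1}\|\le\nu^{|\gamma^+|}$. By (3) and (4), $g[V]=g[V-v](1+u)$ with $\|u\|\le1-1/\nu$. This proves the claim. In particular, $\|g[V]^{-1}\|\le2^{|V|}$.

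Return to the given family. The claim applies to $\lambda^Sg_S$, where $\lambda^S=\prod_{v\in S}\lambda_v$ and $|\lambda_v|\le50\Delta$. For fixed $S$, the function
$$F(\lambda)=\Big(\sum_{T\subseteq S}\lambda^Tg_T\Big)^{-1}$$
is therefore holomorphic and bounded by $2^{|S|}$ on this polydisc. By Cauchy's estimate, its coefficient of $\lambda^n$ has norm at most $2^{|S|}(50\Delta)^{-|n|}$.

Define $h_S=\sum_{V\subseteq S}(-1)^{|S\setminus V|}g[V]^{-1}$. Since $g[V]^{-1}=F(1_V)$, this is the sum of the coefficients of $F$ with $n_v\ge1$ for every $v\in S$. Hence
$$\|h_S\|\le\Big(\frac2{50\Delta-1}\Big)^{|S|}\le\xi_0^{|S|}.$$
Each $g[V]^{-1}$ is fixed by $*$ and involves only variables placed in $V$. These inverses also multiply over separated sets. So $(h_S)$ is a polymer family, and Möbius inversion gives $h[\Omega]=g[\Omega]^{-1}$. □

### 4.2 Program States

For $z\in(-1,1)^p$, define the unit vector
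$$\varphi(z)=\bigotimes_{j=1}^p\Big(\sqrt{1-z_j^2}\sum_{n\ge0}z_j^n|n\rangle\Big)\in\ell^2(\mathbb N)^{\otimes p}.$$
It does not depend on the graph. The next proof uses Agler's hereditary calculus [Agl82] and the Gram-matrix criterion for converting pure states [CJW04].

**Lemma 13** (Exact Programming). *Suppose that unit vectors $\psi(z)$, $z\in(-1,1)^p$, satisfy $\langle\psi(z)|\psi(w)\rangle=g[\Omega](z,w)$ for a $1/(1000\Delta^2)$-small polymer family. For every observable $O$ of norm at most 1, there is a Hermitian $A$ of norm at most 1 with*
$$\langle\psi(z)|O|\psi(z)\rangle=\langle\varphi(z)|A|\varphi(z)\rangle\qquad\text{for all }z.$$

*Proof.* Let $T_j$ be the backward shift on the $j$-th factor, so that $\|T_j\|=1$ and $T_j\varphi(z)=z_j\varphi(z)$. For $h\in\mathcal W$, put $\mathrm{Op}(h)=\sum h_{mn}(T^\dagger)^mT^n$. Then $\|\mathrm{Op}(h)\|\le\|h\|$, $\mathrm{Op}(h^*)=\mathrm{Op}(h)^\dagger$, and
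$$\langle\varphi(z)|\mathrm{Op}(h)|\varphi(w)\rangle=h(z,w)\langle\varphi(z)|\varphi(w)\rangle.\tag{5}$$
If $h$ and $h'$ involve disjoint sets of indices, then $\mathrm{Op}(hh')$ is the tensor product of $\mathrm{Op}(h)$ and $\mathrm{Op}(h')$.

Take $(h_S)$ from Lemma 12 and set $D[V]=\mathrm{Op}(h[V])$. We show by induction that
$$D[V]\succeq\nu^{-1}D[V-v]\succeq0.$$
Apply $\mathrm{Op}$ to (3) for the family $h$. The term for $\gamma$ is the tensor product of a Hermitian operator of norm at most $\xi_0^{|\gamma|}$ with the positive operator $D[V\setminus\gamma^+]$. It is therefore at least
$$-\xi_0^{|\gamma|}D[V\setminus\gamma^+]\succeq-\xi_0^{|\gamma|}\nu^{|\gamma^+|}D[V-v].$$
Summing with (4) completes the induction.

Now let $\chi(z)=D[\Omega]^{1/2}\varphi(z)$. By (5),
$$\langle\psi(z)|\psi(w)\rangle\,\langle\chi(z)|\chi(w)\rangle=\langle\varphi(z)|\varphi(w)\rangle.$$
Thus each $\chi(z)$ is a unit vector, and $\varphi(z)\mapsto\psi(z)\otimes\chi(z)$ extends to a partial isometry $U$. Take $A=U^\dagger(O\otimes I)U$. □

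**Lemma 14** (Covering the Programs). *Let $(A_x)_{x\in\mathcal X}$ be Hermitian operators of norm at most 1, and let $0<\varepsilon\le1$. For every $\mu$, the functions $x\mapsto\langle\varphi(z)|A_x|\varphi(z)\rangle$ with $\|z\|_\infty\le\varepsilon^3/16$ have an $\varepsilon$-cover in $L^2(\mu)$ of size $e^{O(p)}$, with an absolute implied constant.*

*Proof.* In the state $\varphi(z)$, the sum $n_1+\dots+n_p$ has mean $\sum_jz_j^2/(1-z_j^2)\le p\varepsilon^6/128$. Let $\Pi$ project onto the basis vectors for which this sum is at most $\varepsilon^4p$. Markov's inequality gives $1-\|\Pi\varphi(z)\|^2\le\varepsilon^2/128$. Replacing $\varphi(z)$ by its normalized projection changes each expectation by at most $2\varepsilon/\sqrt{128}<\varepsilon/4$.

The rank of $\Pi$ is at most $u^{-\varepsilon^4p}(1-u)^{-p}$ for every $u\in(0,1)$. Taking $u=\varepsilon^2/2$ gives $\log\operatorname{rank}\Pi\le2\varepsilon^2p$.

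Let $(\sigma_x)$ be independent standard Gaussians. The Gaussian width of the projected class in $L^2(\mu)$ is at most
$$\mathbf E\,\lambda_{\max}\Big(\sum_x\sigma_x\sqrt{\mu(x)}\,\Pi A_x\Pi\Big)\le\sqrt{2\log\operatorname{rank}\Pi}\le2\varepsilon\sqrt p.$$
The first inequality is the matrix Gaussian series bound [Tro15, Theorem 4.6.1], which applies because the squares of the coefficient matrices sum to at most $I$. By Sudakov's inequality [Ver18, Section 7.4], a set of width $W$ has an $(\varepsilon/2)$-cover of size $\exp(O(W^2/\varepsilon^2))$. □

### 4.3 The Overlaps of a Lattice Family

We compare the dynamics with a product formula of high but constant order. Its error then decreases faster than its light cones grow.

**Lemma 15** (Polymer Expansion). *There are $q$ and $t_0\in(0,1)$, depending only on $d$ and $R$, with the following property. For $\tau\ge1$ there is $\rho\ge(t_0/2\tau)^q$ such that, for every $(d,R)$-lattice family with time $\tau$, every $x$ and every $c\in[0,1]^p$,*
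$$\langle\psi_{c+\rho z}(x)|\psi_{c+\rho w}(x)\rangle=g[\Omega](z,w)$$
*for a $1/(1000\Delta^2)$-small polymer family on a suitable graph.*

*Proof.* All constants below depend only on $d$ and $R$. Set
$$C_0=2(R+1)^d,\qquad q=4C_0(4d+1),\qquad r=\lceil\tau^2/t_0\rceil,\qquad t=\tau/r,\qquad\rho=t^q.$$
We choose $t_0$ small at the end. Note that $t_0/2\tau\le t\le t_0$ and $r\le t^{-2}$.

**One time step.** Let $E$ index all terms of $H(x,c)=\sum_{e\in E}K_e$, including the terms $c_jP_j$. Colour them with $R(R+1)^d$ colours so that terms of one colour have disjoint supports.

Suzuki's formula of even order $q$ [Suz91] is a product of a constant number $J$ of exponentials, each of a real multiple of $-it$ times one colour sum. It agrees with the exponential of the total sum up to $O(t^{q+1})$, whatever the colour sums are. For $A\subseteq E$, let $U[A]$ be this formula with all terms outside $A$ deleted. Define
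$$W[A]=U[A]^{-1}\exp\Big(-it\sum_{e\in A}K_e-it^{q+1}\sum_{j:\,P_j\text{ indexed in }A}w_jP_j\Big),$$
$$W_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}W[A'].$$
These are power series in $w$, and we measure them by the sum of the operator norms of their coefficients.

Call a nonempty set of terms a *cluster* if it is connected through overlapping supports. We have $W[E]=\sum_AW_A$. The operators $W[A]$ factor over sets of terms with disjoint supports, so $W_A$ is the product of $W_\gamma$ over the maximal clusters $\gamma$ of $A$.

Regard $t$ temporarily as a complex variable. For $|t|\le1$, expanding the exponentials gives $\|W_\gamma\|\le C_1^{|\gamma|}$. The function $W_\gamma$ vanishes at $t=0$ to order at least $|\gamma|$, because inclusion–exclusion retains only monomials that use every term of $\gamma$. It also vanishes to order at least $q$, because each $W[A']$ is $I+O(t^{q+1})$. The Schwarz lemma yields
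$$\|W_\gamma\|\le C_1^{|\gamma|}\,t^{(|\gamma|+q)/2}.\tag{6}$$

**Grouping sites.** Partition $\mathbb Z^d$ into cubes of side $q$, and let $\Omega$ be the set of cubes that contain a qubit. Join two cubes if their distance is at most $2RJr$. We may take $\Delta=(7RJr)^d\le C_2t^{-2d}$. Place $j$ at a cube that meets the support of $P_j$.

Let $\mathrm{box}(\gamma)$ be the set of cubes met by a cluster $\gamma$. It is connected in this graph. A walk around a spanning tree lists the terms of $\gamma$ in a sequence of length at most $2|\gamma|$, with consecutive terms overlapping. Cut it into at most $1+2|\gamma|/q$ runs of at most $q$ terms. Each run has support of diameter at most $qR$, and so meets at most $(R+1)^d$ cubes. Hence $|\mathrm{box}(\gamma)|\le C_0(|\gamma|+q)/q$, and (6) implies
$$\|W_\gamma\|\le t^{(4d+1)|\mathrm{box}(\gamma)|}\,u_\gamma,\qquad u_\gamma=C_1^{|\gamma|}t^{(|\gamma|+q)/4}.\tag{7}$$

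**Expanding the overlap.** With $U=U[E]$, we have $\psi_{c+\rho w}(x)=(UW[E])^r\psi^0(x)$. Expand all $2r$ factors $W[E]$ in the overlap. A term of the expansion is a *configuration*: a set of pairs $(i,\gamma)$ with $1\le i\le2r$, in which clusters with the same $i$ have disjoint supports. Let $g_S$ be the sum over the configurations whose clusters together meet exactly the cubes in $S$.

Then $g_\emptyset=1$, and exchanging bra and ket shows that $g_S^*=g_S$. Only variables placed in $S$ occur in $g_S$.

To check multiplicativity, conjugate each $W_\gamma$ to the beginning of the evolution. This enlarges its support by distance at most $RJr$, and the factors $U^r$ cancel between bra and ket. For separated $S$ and $T$, a configuration for $S\cup T$ is exactly a pair of configurations for $S$ and $T$. Their enlarged supports are disjoint, and $\psi^0(x)$ is a product state. Therefore $g_{S\cup T}=g_Sg_T$.

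Finally, (7) gives
$$\|g_S\|\le t^{(4d+1)|S|}\exp\Big(2r\sum_{\mathrm{box}(\gamma)\subseteq S}u_\gamma\Big).$$
At most $Rq^d$ terms meet a cube, and at most $C_3^s$ clusters of size $s$ contain a given term. Once $C_1C_3t^{1/4}\le1/2$, the sum is at most $|S|Rq^dt^{q/4}$. Since $r\le t^{-2}$ and $q\ge12$, the exponent is at most $2Rq^dt|S|$. For small $t_0$ this is at most $|S|$, and
$$\|g_S\|\le(e\,t^{4d+1})^{|S|}\le(1000\Delta^2)^{-|S|}.\qquad\square$$

## 5 Proofs of the Main Theorems

*Proof of Theorem 1.* Statements 1 and 2 follow from the construction and Lemmas 9 and 10.

For statement 3, choose a function $f^y\in\mathcal F$ realizing each pattern $y$ with margin at least $1/2$. If $\|f^y-h\|_{L^2(\mu)}\le\varepsilon$, then $y$ differs from the sign of $h$ on at most $4\varepsilon^2M$ inputs. One ball thus contains at most $2^{H_2(4\varepsilon^2)M}$ of the $2^M$ functions.

Optimality follows from Lemma 5 with $\kappa=p^{-a}$. For shattering with margin $\beta$, apply it with $\varepsilon=\beta$, so that different patterns lie in different parts. □

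*Proof of Theorem 2.* If $\tau<1$, multiply the Hamiltonian by $\tau$ and use time 1. Take $\rho$ from Lemma 15, and cover $[0,1]^p$ by $\lceil8/(\rho\varepsilon^3)\rceil^p$ cubes of half-side $\rho\varepsilon^3/16$ with centres in $[0,1]^p$.

For each centre $c$, Lemmas 15 and 13 provide operators $A_x$ with
$$f_{c+\rho z}(x)=\langle\varphi(z)|A_x|\varphi(z)\rangle.$$
By Lemma 14, each cube needs only $e^{O(p)}$ balls. Since $\rho\ge(t_0/2\tau)^q$, the upper bound follows.

For the lower bound, put $K=\lfloor\tau/2\pi\rfloor$ and take uniform inputs $(j,l,b)$ with $j\le p$, $0\le l<K$ and $b\in\{0,1\}$. Let $P_j=(\pi l/\tau)Z_j$, and let all other terms vanish. Start qubit $j$ in $e^{-i\pi bZ/4}|+\rangle$ and measure $X_j$. Then
$$f_\alpha(j,l,b)=\cos(2\pi l\alpha_j+\pi b/2).$$
On the grid $\{0,1/K,\dots,(K-1)/K\}^p$, the squared $L^2$-distance equals the relative Hamming distance. A ball of radius $1/4$ therefore contains at most $2^pK^{p/4}$ of the $K^p$ grid functions. The covering number is at least $(K^{3/4}/2)^p$. □

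## 6 Conclusion

The superpolynomial lower bound does not rely on Heisenberg-limited sensitivity. With constant frequency width, it survives down to Fisher information $p^{-a}$ for every $a<1$, and the elementary grid bound has the correct leading coefficient throughout this range. It cannot be extended to fixed-time lattice dynamics, even with global observables.

Two questions remain. In Theorem 1 the frequency width grows as $\eta\to0$, and we do not know the optimal coefficient when each parameter is used once. Theorem 2 proves that polynomial covers exist, but not that they can be found in polynomial time, which the full brute-force conjecture of [BRGD25] would require.
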